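\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Se}{\mathcal S}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The exact free energy of place-cell networks with arbitrary kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Battaglia-Treves network, each stored map couples two place cells through a kernel evaluated at the centres of their place fields. For binary neurons and the cosine kernel, Centonze, Treves, Agliari and Barra obtained the high-storage free energy under the assumption of replica symmetry. We remove both the assumption and the restriction on the kernel: at every positive load, every temperature and every inhibition strength, the free energy converges to an explicit variational formula of Parisi type. The kernel may be any balanced symmetric function with a finite fourth moment, on any environment. In particular it may have infinitely many eigenvalues of both signs, which places the model outside the recent solution of the Hopfield model. For the cosine kernel we deduce that the replica-symmetric expression is exact in an open part of the retrieval phase, and that it breaks down at low temperature for every load.
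\end{abstract}

\section{Introduction}

A hippocampal place cell fires when the animal is inside a particular region, its place field \cite{OD}. Place fields are rearranged from one environment to the next, so a single recurrent network has to hold many maps. Battaglia and Treves \cite{BT} modelled this by couplings that are sums, over the maps, of a kernel evaluated at the two field centres. Monasson and Rosay \cite{MR} studied binary neurons with a box kernel, and general translation-invariant kernels are considered in \cite{HFN}. These analyses use the replica method. Centonze, Treves, Agliari and Barra \cite{CTAB} treated binary neurons and the cosine kernel by Guerra's interpolation. Their main theorem gives the free energy \emph{assuming} that the order parameters self-average and that only one map is retrieved.

Several neighbouring problems have since been solved without such assumptions. The closest result is that of Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Hop}, who identified the free energy of the Hopfield model at all loads and temperatures; see also \cite{BD,CCM}. They start from the Hubbard-Stratonovich transformation, which needs a positive semidefinite kernel, and the Hopfield kernel has rank one. A box kernel has instead infinitely many eigenvalues of both signs, and they are not absolutely summable. Indefinite couplings are allowed in the formula of \cite{Orth} for $\pm1$ spins, but there the eigenvectors are Haar distributed, so there are no maps to retrieve. The free energy of the Ising perceptron with a bounded potential was found in \cite{Perc}; see \cite{CM,CCGM} for related work on perceptrons. With a bounded potential, no single pattern contributes extensively to the energy.

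Here we determine the free energy of the binary Battaglia-Treves network for every balanced kernel in $L^4$ and all values of the control parameters (Theorem \ref{main}). The model of \cite{CTAB} and the Hopfield model are special cases. To our knowledge, even the existence of the limit was open for kernels such as the box. We then compare the exact formula with its replica-symmetric approximation (Proposition \ref{crit} and Theorem \ref{rs}).

The proof uses several ideas from earlier work. Keeping finitely many maps and replacing the others by Gaussians is the strategy of \cite{Hop,BD}. For the Gaussian problem we follow the scheme of \cite{Perc}: Mourrat's contact-point argument \cite{Mou} gives the upper bound, and an Aizenman-Sims-Starr computation \cite{ASS} with two restored patterns gives the lower bound. The concavity in Lemma \ref{slice} is due to \cite{CIM,BM,Vec}; our short proof of it rests on log-concavity, in the spirit of \cite{AL,BM}. We add three ingredients. The first is a direct proof, valid for non-Gaussian Hamiltonians and free of ultrametricity, that the overlap locks onto the level of a Ruelle cascade. The second is an interpolation that performs the cavity step at prescribed activities. The third is a set of comparison estimates that handle negative modes and infinite rank.

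Sec.~\ref{model} defines the model and states the results. Sec.~\ref{tech} proves the formula for finite environments and Sec.~\ref{general} extends it to all kernels. Sec.~\ref{concl} lists what remains open. App.~\ref{appA} proves three technical lemmas, and App.~\ref{appB} contains the replica-symmetric analysis.

\section{The model: from definitions to the exact free energy}\label{model}

\subsection{Maps, kernel and cost function}

\begin{definition}[Maps and kernel]
The environment is a standard Borel probability space $(\M,\pi)$. The centres $r_i^\mu$, for neurons $i\le N$ and maps $\mu\le K$, are independent with law $\pi$, and $K/N\to\alpha\in(0,\infty)$. The kernel $\K\in L^4(\pi\otimes\pi)$ is symmetric and \emph{balanced}: $\int\K(r,r')\,\pi(dr')=0$ for almost every $r$.
\end{definition}

For a kernel that depends on the distance on a torus or a sphere, balance only means that the mean has been subtracted. A nonzero mean would produce an energy of order $N^2$.

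\begin{definition}[Cost function]
Fix $\theta\in[0,1]$, a continuous function $U:[0,1]\to\R$ and $\beta>0$. For $s\in\{0,1\}^N$ put $\sigma_i=s_i-\theta$ and
\begin{equation}\label{ham}
H_N(s)=-\frac1N\sum_{\mu\le K}\sum_{i<j}\K(r_i^\mu,r_j^\mu)\,\sigma_i\sigma_j-N\,U\Big(\frac1N\sum_is_i\Big),\qquad Z_N=\sum_se^{-\beta H_N(s)}.
\end{equation}
\end{definition}

\begin{remark}
The network of \cite{CTAB}, which we call the \emph{cosine model}, has $\M=S^{d-1}$ with $d\ge2$ and the uniform measure, and
\[
\K(\eta,\eta')=\eta\cdot\eta',\qquad\theta=0,\qquad U(m)=\tfrac{1-\lambda}2m^2+\tfrac\alpha2m .
\]
Here $\lambda$ is the inhibition strength, and $\alpha m/2$ accounts for the terms $i=j$, which the formula of \cite{CTAB} includes. The Hopfield model has $\M=\{\pm1\}$, $\K=4rr'$ and $\theta=1/2$. The box kernel $\mathbf 1\{|r-r'|\le w/2\}-w$ on $\R/\mathbb Z$ has eigenvalues $\sin(\pi jw)/(\pi j)$, $j\neq0$.
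\end{remark}

\subsection{Order parameters and thermodynamic functionals}

The first order parameter describes the activity in the retrieved maps.

\begin{definition}[Activity profile]
A profile is a measurable function $a:\M^n\to[0,1]$, for some $n\ge1$, viewed as a random variable under $\pi^{\otimes n}$. Let $a_\mu(r)=\E[a\,|\,r^\mu=r]$ and
\begin{gather*}
m=\E a,\qquad\rho=\theta^2+(1-2\theta)m,\qquad\rho_0=\E(a-\theta)^2,\\
\mathcal E(a)=\beta U(m)+\frac\beta2\sum_{\mu\le n}\iint\K(r,r')\,a_\mu(r)a_\mu(r')\,\pi(dr)\pi(dr').
\end{gather*}
\end{definition}

Thus $\rho$ is the self-overlap $|\sigma|^2/N$, and $\rho-\rho_0=\E\,a(1-a)$. The second order parameter plays the role of the quantile function of the two-replica overlap.

\begin{definition}[Paths]
A path is a bounded nondecreasing function $[0,1)\to[0,\infty)$. It is a $k$-step path if it takes a constant value $h_l$ on each interval $[\frac{l-1}k,\frac lk)$. In that case we put $h_0=0$ and $t_l=\sqrt{h_l-h_{l-1}}$. Given a function $\Phi_k$ on a Euclidean space and a standard Gaussian vector $z$, we set
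\begin{equation}\label{rec}
\Phi_l(x)=\frac kl\ln\E\exp\Big(\frac lk\Phi_{l+1}(x+t_{l+1}z)\Big)\quad(1\le l<k),\qquad\mathcal P_h[\Phi_k]=\E\,\Phi_1(t_1z).
\end{equation}
\end{definition}

The value $\mathcal P_h$ does not change when the steps are subdivided. Paths carry the $L^1$ distance, for which those with values in $[0,1]$ form a compact set.

\begin{definition}[Entropy and noise]
For a step path $h$, $b\in\R$ and $a\in[0,1]$, let
\[
\Psi(h,b)=\mathcal P_h\Big[x\mapsto\ln\sum_{s=0,1}e^{bs+x(s-\theta)-h_k(s-\theta)^2/2}\Big],\qquad\psi(h,a)=\inf_b\{\Psi(h,b)-ba\}.
\]
For a profile $a$ and a path $q\le\rho$, let $\chi_q(x)=\rho-\int_0^1\max(q(u),x)\,du$ and
\[
\Se_a(q)=\sup_{h\ \mathrm{step}}\Big\{\E\,\psi(h,a)+\frac12\int_0^1hq\Big\},\qquad
\V_\rho(q)=\frac12\sum_\kappa\int_0^\rho\frac{\kappa^2\chi_q(x)}{(1-\kappa\chi_q(x))_+}\,dx .
\]
The sum runs over the eigenvalues $\kappa$ of the operator $\beta\K$ on $L^2(\pi)$, with multiplicity.
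\end{definition}

Both functionals take values in $[0,\infty]$ and are lower semicontinuous in $q$.

\subsection{Free energy of the Battaglia-Treves model}

\begin{theorem}\label{main}
For every balanced kernel $\K\in L^4$, all $\alpha,\beta>0$, every $\theta\in[0,1]$ and every continuous $U$, the free energy $N^{-1}\ln Z_N$ converges in $L^1$ to the finite constant
\begin{equation}\label{formula}
A=\sup_{n\ge1}\ \sup_{a:\M^n\to[0,1]}\F(a),\qquad\F(a)=\mathcal E(a)+\min_{\rho_0\le q\le\rho}\big\{\alpha\V_\rho(q)+\Se_a(q)\big\},
\end{equation}
where the minimum is over paths.
\end{theorem}

Replica symmetry amounts to keeping only constant paths in \eqref{formula}. We denote the resulting functional by $\F^{RS}\ge\F$, and its supremum over profiles on $\M^n$ by $A_n^{RS}$.

\begin{proposition}\label{crit}
Let $a$ be a profile and $\chi_0=\E\,a(1-a)$. If $\alpha\sum_\kappa\kappa^2/(1-\kappa_+\chi_0)_+^2\le16$, then $\F(a)=\F^{RS}(a)$.
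\end{proposition}

Since $\chi_0\le1/4$, in the cosine model this covers all profiles when $\beta(1+\sqrt{\alpha d})\le4d$. At lower temperatures we have the following, where $\varsigma(t)=1/(1+e^{-t})$.

\begin{theorem}\label{rs}
Consider the cosine model.

(i) For every $\beta>4d$ there is $\varepsilon>0$ such that, if $\alpha<\varepsilon$ and $|\lambda-1|<\varepsilon$, the expression of \cite[Theorem 1]{CTAB} is exact:
\begin{equation}\label{ctab}
A=-\frac\beta2(1-\lambda)m^2-\frac\beta2|x|^2-\frac{\alpha\beta}2\frac{m-\mathsf C(m-q)}{(1-\mathsf C)^2}-\frac{\alpha d}2\ln(1-\mathsf C)+\frac{\alpha\beta q}{2(1-\mathsf C)}+\E\ln(1+e^{\beta\mathfrak h}).
\end{equation}
Here $\mathsf C=\frac\beta d(m-q)$, $\mathfrak h=(1-\lambda)m+x\cdot\eta+\frac{\alpha/2+\sqrt{\alpha q/d}\,z}{1-\mathsf C}$, and $(m,x,q)$ is a solution with $x\ne0$ of
\[
m=\E\,\varsigma(\beta\mathfrak h),\qquad x=\E\,\eta\,\varsigma(\beta\mathfrak h),\qquad q=\E\,\varsigma(\beta\mathfrak h)^2 .
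\]

(ii) For every $\alpha>0$ and $\lambda$ there are $c,\beta_0>0$ such that, for $\beta\ge\beta_0$ and all $n\ge1$,
\[
A_n^{RS}(\beta)\ge2A_n^{RS}(\beta/2)+c,\qquad\text{whereas}\qquad A(\beta)\le2A(\beta/2).
\]
In particular $A\le\sup_nA_n^{RS}-c$, so constant paths do not suffice in \eqref{formula}.
\end{theorem}

These two statements are proved in App.~\ref{appB}.

\section{Interpolation techniques beyond replica symmetry}\label{tech}

We first solve an auxiliary model with prescribed activities, Gaussian maps and a bounded potential, and then compare it with the true network. We write $\omega$ for a Gibbs average, over any number of replicas, and $\avg\cdot=\E\,\omega(\cdot)$. From now on Hamiltonians enter the exponent with a plus sign.

\subsection{Cascade fields}

Let $(v_\gamma)_{\gamma\in\mathbb N^{k-1}}$ be the Ruelle cascade with parameters $\frac1k,\dots,\frac{k-1}k$. The branch from the root to the leaf $\gamma$ has $k$ vertices $\gamma|1,\dots,\gamma|k$. The \emph{level} $\gamma^1\wedge\gamma^2\in\{1,\dots,k\}$ is the number of vertices shared by two branches. For a $k$-step path we write $h_\wedge=h_{\gamma^1\wedge\gamma^2}$.

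The vertices carry independent standard Gaussian marks, and any other disorder is attached to the root. Given a function $F(z_1,\dots,z_k)$ of the marks on a branch, define $F_k=F$ and $F_l=\frac kl\ln\E_{z_{l+1}}e^{lF_{l+1}/k}$. Assuming these are finite and integrable, give each leaf the weight $v_\gamma e^{F}$. We use the following standard facts; see \cite[Sec.~2.3]{Pan}, \cite[Secs.~14.2--14.3]{Tal} and \cite{PT}.

\begin{itemize}
\item[(C1)] The variable $\ln\sum_\gamma v_\gamma e^F-F_1$ is centred, with variance bounded in terms of $k$ only. (It is the difference of the logarithms of two copies of a positive stable variable.)
\item[(C2)] Under $\avg\cdot$, the level of two replicas is uniform and independent of the root. Along a branch, $z_{j+1}$ has conditional density $e^{j(F_{j+1}-F_j)/k}$ with respect to the Gaussian law. Given that the level is $l$, the two branches share $z_1,\dots,z_l$ and then continue independently.
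\item[(C3)] Consequently, if $F$ is a sum of functions of independent groups of marks, the free energies add, and the groups are independent given the level.
\end{itemize}

The cascade field $X_h(\gamma)=\sum_lt_lz_{\gamma|l}$ has covariance $h_\wedge\mathrm{Id}$. We call a Gaussian term of a Hamiltonian \emph{compensated} if half its variance is subtracted. Suppose that the Hamiltonian depends on $u$ through independent terms of two kinds: compensated Gaussian terms with covariance $c_{12}(u)$, and terms $f(y)$, where $y$ is a Gaussian vector with covariance $c_{12}(u)\mathrm{Id}$ and $c_{11}$ is constant. Let $\Theta_{12}$ be the sum of $\dot c_{12}$ over the former and of $\dot c_{12}\nabla f(y_1)\cdot\nabla f(y_2)$ over the latter. For a bounded nonrandom function $\varphi$ of two replicas, Gaussian integration by parts gives
\begin{equation}\label{ibp}
\frac d{du}\E\ln Z=-\frac12\avg{\Theta_{12}},\qquad\frac d{du}\avg\varphi=\avg{\varphi\,(\Theta_{12}-2\Theta_{13}-2\Theta_{23}+3\Theta_{34})}.
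\end{equation}

Consider the Hamiltonian $H(\sigma)+X_h(\gamma)\cdot\sigma$ on a finite subset of $\R^N$, with $H$ independent of the cascade and its marks. Start \eqref{rec} from $\Phi_k(x)=\ln\sum_\sigma e^{H(\sigma)+x\cdot\sigma}$, and put $X_l=\sum_{j\le l}t_jz_j$. By (C2), given $H$, the density of $(z_1,\dots,z_k,\sigma)$ with respect to the Gaussian and counting measures is
\begin{equation}\label{dens}
\exp\Big(H(\sigma)+X_k\cdot\sigma-\frac1k\sum_{l\le k}\Phi_l(X_l)\Big).
\end{equation}
Let $\mathcal G_l$ be generated by $H,z_1,\dots,z_l$. Differentiating \eqref{rec} shows that $\mathbf m_l=\nabla\Phi_l(X_l)$ equals $\E[\sigma|\mathcal G_l]$, and that $\nabla^2\Phi_l=\E[\nabla^2\Phi_{l+1}|\mathcal G_l]+\frac lk\Cov(\mathbf m_{l+1}|\mathcal G_l)$. Hence
\begin{equation}\label{hess}
k^{-1}\Cov(\sigma|\mathcal G_l)\preceq\nabla^2\Phi_l(X_l)\preceq\Cov(\sigma|\mathcal G_l).
\end{equation}
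The conditional mean of $R_{12}=\sigma^1\cdot\sigma^2/N$ at level $l$ is $q_l=\E|\mathbf m_l|^2/N$. It is nondecreasing in $l$, and we call it the \emph{overlap path}. By \eqref{ibp}, the compensated free energy per site has derivative $-q_l/2k$ in $h_l$. In particular $|\psi(h,a)-\psi(0,a)|\le\frac12\int h$. So $\psi(h,\cdot)$ is finite, concave and upper semicontinuous, hence continuous on $[0,1]$.

\begin{definition}[Slices]
A slice $T\subset\{-\theta,1-\theta\}^M$ is obtained by dividing the $M$ sites into classes and prescribing the number of active neurons in each. Its profile $a_T$ is the fraction of active neurons in the class of a uniformly chosen site; this defines $\rho(T)$ and $\rho_0(T)$. We write $T\to a$ if $M\to\infty$, the number of classes is fixed, their relative sizes have positive limits, and their activities converge, the limiting profile being $a$. We set
\[
\psi_T(h)=\frac1M\mathcal P_h\Big[\ln\sum_{\tau\in T}e^{x\cdot\tau}\Big]-\frac{\rho(T)h_k}2,\qquad\Se_T(q)=\sup_{h\ \mathrm{step}}\Big\{\psi_T(h)+\frac12\int hq\Big\},
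\]
and denote by $q^{T,h}$ the overlap path for the Hamiltonian $X_h\cdot\tau$.
\end{definition}

\begin{lemma}\label{slice}
The function $\psi_T$ is concave, and $\rho_0(T)\le q^{T,h}\le\rho(T)$. Moreover
\begin{equation}\label{dual}
\Se_T(q^{T,h})=\psi_T(h)+\frac12\int h\,q^{T,h}.
\end{equation}
If $T\to a$, then $\psi_T(h)\to\E\,\psi(h,a)$ for every step path $h$.
\end{lemma}

\subsection{Gaussian maps with a bounded potential}

Let $f:\R^D\to\R$ be smooth and bounded, with bounded derivatives. Let $G^\mu$ be independent $D\times N$ standard Gaussian matrices. On a slice $\Sigma$ with $N$ sites put
\[
H(\sigma)=\sum_{\mu\le K}f\Big(\frac{G^\mu\sigma}{\sqrt N}\Big),\qquad P_K(t)=\frac1N\E\ln\sum_{\gamma}\sum_{\sigma\in\Sigma}v_\gamma e^{H(\sigma)+X_h(\gamma)\cdot\sigma}.
\]
The function $P_K$ is convex in $t=(t_1,\dots,t_k)$, and $|\partial_{t_j}P_K|\le|t_j|$. For a $k$-step path $q\le\rho$ define
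\[
V_f(\rho,q)=\mathcal P_q\big[y\mapsto\ln\E\,e^{f(y+\sqrt{\rho-q_k}\,z')}\big].
\]
This is the free energy of $f(X_q(\gamma)+\sqrt{\rho-q_k}\,z')$, the standard Gaussian $z'$ being integrated in the Gibbs measure. Integration by parts gives $|\partial_\rho V_f|\le C$ and $\partial_{q_l}V_f=-p^q_l/2k$, where $p^q_l$ is the conditional mean of $\nabla f(y_1)\cdot\nabla f(y_2)$ at level $l$. By (C2), $p^q_l$ is the second moment of a martingale, so $p^q$ is a path bounded by $\|\nabla f\|_\infty^2$. Thus $V_f$ extends to a Lipschitz function of $(\rho,q)$ on all paths $q\le\rho$. Summation by parts shows that, for $\varepsilon\ge0$,
\begin{equation}\label{tail}
\int_u^1(q-q')\ge-\varepsilon\ \text{ for all }u\quad\Longrightarrow\quad V_f(\rho,q)\le V_f(\rho,q')+C\varepsilon.
\end{equation}

The next lemma says that the overlap is nearly a function of the level. Statements of this kind were obtained in \cite{Mou} from ultrametricity, and in \cite{BM} for Gaussian Hamiltonians on slices.

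\begin{lemma}\label{lock}
Let $q$ be the overlap path of the system defining $P_K(t)$. Let $\delta=N^{-1/4}$ and
\[
\mathcal D(t)=\delta^{-1}\sum_j\big[P_K(t+\delta\mathbf e_j)+P_K(t-\delta\mathbf e_j)-2P_K(t)\big].
\]
Then
\[
\avg{(R_{12}-q_\wedge)^2}\le\frac4k+C'\big(\mathcal D(t)+N^{-1/4}\big).
\]
The constant $C'$ depends only on $k$, $f$, a bound on $K/N$, and a compact subset of $(0,\infty)^k$ containing $t$.
\end{lemma}

\begin{lemma}\label{cav}
Let $y^1,y^2,\dots$ be independent centred Gaussian fields on a finite set, with covariance $R_{12}\mathrm{Id}_D$ and $R_{11}=\rho\le1$. Consider $H_0+\sum_{\mu\le K}f(y^\mu)$, where $H_0$ is a function of the configuration and of the marks on the branch, independent of the $y^\mu$. Let $q\le\rho$ be a $k$-step path and $\Delta=\avg{|R_{12}-q_\wedge|}$. With constants depending only on $f$:

(i) adding one term $f(y^\mu)$ increases $\E\ln Z$, and removing one decreases it, by $V_f(\rho,q)+O(\Delta)$;

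(ii) $\big\langle\big(K^{-1}\sum_\mu\nabla f(y_1^\mu)\cdot\nabla f(y_2^\mu)-p^q_\wedge\big)^2\big\rangle=O(\Delta+1/K)$.
\end{lemma}

Lemmas \ref{slice}--\ref{cav} are proved in App.~\ref{appA}. They lead to a version of the perceptron formula of \cite{Perc} for slices and vector-valued patterns.

\begin{proposition}\label{gauss}
If $\Sigma_N\to a$ and $K/N\to\alpha$, then
\[
P_K(0)\longrightarrow I_f(a):=\min_{\rho_0\le q\le\rho}\{\alpha V_f(\rho,q)+\Se_a(q)\}.
\]
\end{proposition}

\begin{proof}[Proof of the upper bound]
Fix a path $q^*\le\rho$ with $\Se_a(q^*)<\infty$ and a large $k$. Write $\rho_N=\rho(\Sigma_N)$. For integers $0\le J\le K$ and $t\in(0,L]^k$ let
\[
\Lambda(J,t)=P_J(t)-\frac{\rho_Nh_k}2+\frac12\int h\Big(q^*-\frac1k\Big)+\frac1{k^2}\sum_j\ln t_j-\frac JN\big(V_f(\rho,q^*)+k^{-1/4}\big).
\]
The functions $\psi_{\Sigma_N}$ are uniformly Lipschitz, so they converge uniformly on this box. Since $\int h\ge\sum_jt_j^2/k$, we get
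\begin{equation}\label{coerc}
\Lambda(J,t)\le\Se_a(q^*)+\frac1{k^2}\sum_j\Big(\ln t_j-\frac{t_j^2}2\Big)+C\frac JN+o(1).
\end{equation}
At $t^0=(\frac1k,\dots,\frac1k)$ we have $\Lambda(0,t^0)\ge-C$. So, for $L$ large and then $N$ large, $\Lambda$ has a maximizer $(J,t)$ with $t$ in a fixed compact subset of $(0,L)^k$.

The terms of $\Lambda$ other than $P_J$ are smooth there, so maximality gives $\mathcal D(t)=O(\delta)$. By Lemma \ref{lock}, the overlap path $q$ at this point satisfies $\avg{|R_{12}-q_\wedge|}\le2k^{-1/2}+o(1)$. Stationarity in $t_j^2$ reads
\[
\int_{(j-1)/k}^1\Big(q-q^*+\frac1k\Big)=\frac1{k^2t_j^2}>0 .
\]
Thus all tail integrals of $q-q^*$ are at least $-2/k$. Applying \eqref{tail} with $q'=\min(q^*,\rho_N)$, we find $V_f(\rho_N,q)\le V_f(\rho,q^*)+C/k+o(1)$. If $J\ge1$, Lemma \ref{cav}(i) now yields
\[
N\big(\Lambda(J,t)-\Lambda(J-1,t)\big)\le Ck^{-1/2}-k^{-1/4}+o(1)<0,
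\]
a contradiction. Hence $J=0$, and \eqref{coerc} gives $\Lambda(K,t^0)\le\Se_a(q^*)+o(1)$. Since $P_K(0)\le P_K(t^0)$, letting $N\to\infty$ and then $k\to\infty$ proves $\limsup P_K(0)\le\alpha V_f(\rho,q^*)+\Se_a(q^*)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Step 1: adding a block.} Fix a slice $T$ with $M$ sites and an integer $J\ge1$. In Steps 1--3 we write $\rho=\rho(T)$, and constants may depend on $T,J,f$ but not on $k$. Consider the system on $T^n$, with $N=nM$ and $K=nJ$, and with $t\in[\frac1k,\frac2k]^k$, so that $h_k\le4/k$. Let $q$ be its overlap path, and put
\[
L_n(t)=N\big(P_K(t)-\rho h_k/2\big),\qquad\Delta^2=\avg{(R_{12}-q_\wedge)^2},\qquad\epsilon=(\Delta+1/n)^{1/2},\qquad p=\tfrac JM\,p^q .
\]
For $(\sigma,\tau)\in T^n\times T$ and $u\in[0,1]$ take the interpolating Hamiltonian
\begin{equation}\label{interp}
\sum_{\mu\le K}f\Big(\frac{G^\mu\sigma+\sqrt u\,\tilde G^\mu\tau}{\sqrt{N+uM}}\Big)+X_h\cdot(\sigma,\tau)+\sqrt{1-u}\,X_p\cdot\tau+\sqrt{uM}\,X_{pq}.
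\end{equation}
The $\tilde G^\mu$ are fresh Gaussian matrices. The three cascade terms are independent and compensated, and $X_{pq}$ is the scalar field of the product path $pq$.

Let $\tilde R_{12}=\tau^1\cdot\tau^2/M$. The arguments $y^\mu$ of $f$ have covariance $(NR_{12}+uM\tilde R_{12})/(N+uM)=R_{12}+O(1/n)$, with constant diagonal $\rho$. Hence \eqref{ibp} holds with
\[
\Theta_{12}=M\big[(\tilde R_{12}-R_{12})(\Pi_{12}-p_\wedge)-(R_{12}-q_\wedge)p_\wedge\big]+O(1/n),\qquad\Pi_{12}=\frac1N\sum_\mu\nabla f(y_1^\mu)\cdot\nabla f(y_2^\mu).
\]
By (C3), $\avg{(R_{12}-q_\wedge)^2}_0=\Delta^2$. Since $\Theta$ is bounded, \eqref{ibp} and Gronwall's lemma give $\avg{(R_{12}-q_\wedge)^2}_u\le C\Delta^2$ for all $u$. Lemma \ref{cav}(ii), applied at each $u$, then gives
\begin{equation}\label{small}
\avg{|\Theta_{12}|}_u\le C\epsilon.
\end{equation}
By (C3), at $u=0$ we have $\E\ln Z=L_n+M\psi_T(h+p)$. At $u=1$ we have the system on $T^{n+1}$ with $K$ maps, together with the scalar field, which contributes $-\frac M2\int pq$. We add the missing $J$ maps by Lemma \ref{cav}(i); each changes the Gibbs weights by a bounded factor. The result is
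\begin{equation}\label{incr}
\frac{L_{n+1}-L_n}M=\frac JMV_f(\rho,q)+\psi_T(h+p)+\frac12\int pq+O(\epsilon).
\end{equation}

\emph{Step 2: self-consistency.} Let $\tilde q=q^{T,h+p}$ and $e=\operatorname{sign}(q-\tilde q)$. Take $\varphi=\tilde R_{12}e_\wedge$ in \eqref{ibp}. By (C3), $\avg\varphi_0=\int e\tilde q$. At $u=1$ the $n+1$ blocks are exchangeable, so $\avg\varphi_1=\avg{R_{12}e_\wedge}_1=\int eq+O(\Delta)$. By \eqref{small}, $\int|q-\tilde q|\le C\epsilon$. We may therefore replace $q$ by $\tilde q$ in \eqref{incr}, keeping $p$ fixed. Using \eqref{dual} and $h\le4/k$, we obtain
\[
\frac{L_{n+1}-L_n}M\ge I_{T,J}-\frac2k-C\epsilon,\qquad I_{T,J}=\min_{\rho_0(T)\le q\le\rho(T)}\Big\{\frac JMV_f(\rho(T),q)+\Se_T(q)\Big\}.
\]

\emph{Step 3: averaging.} Since $P_K$ is locally Lipschitz, uniformly in $n$, the average of $\mathcal D(t)$ over the box is $O(\delta)$ for fixed $k$. By Lemma \ref{lock} and Jensen's inequality, the average of $\epsilon$ is at most $(4/k)^{1/4}+o(1)$. We sum over $n$, use $L_n(t)\le L_n(0)$, and let $k\to\infty$. This gives $\liminf_nL_n(0)/(nM)\ge I_{T,J}$.

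\emph{Step 4: general slices.} Let $\pi_c$ and $a_c$ be the limiting size and activity of class $c$ in $\Sigma_N$. For a large integer $M'$, let $T$ have $\lfloor M'\pi_ca_c\rfloor$ active and $\lfloor M'\pi_c(1-a_c)\rfloor$ silent neurons in class $c$. Put $J=\lfloor\alpha M'\rfloor$ and $n=\lfloor N/(M'+1)\rfloor$.

For large $N$, the slice $\Sigma_N$ contains a copy of $T^n$, with the remaining $O(N/M')$ neurons frozen. Deleting these neurons and renormalizing moves $\sigma/\sqrt N$ by $O(M'^{-1/2})$. The matrix stacking the $G^\mu$ has expected operator norm $O(\sqrt N)$, so the free energy changes by $O(M'^{-1/2})$. Deleting $K-nJ$ maps costs $O(1/M')$. Hence $\liminf P_K(0)\ge I_{T,J}-CM'^{-1/2}$, with $C$ independent of $M'$.

Finally let $M'\to\infty$ along a subsequence on which the minimizers of $I_{T,J}$ converge. For each fixed $h$, Lemma \ref{slice} allows us to pass to the limit in $\psi_T(h)+\frac12\int hq$. Taking the supremum over $h$ gives $\liminf I_{T,J}\ge I_f(a)$.
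\end{proof}

\subsection{The network on a finite environment}\label{finite}

We now prove Theorem \ref{main} when $\M$ is finite, all its points having positive mass. Write $\beta\K=\sum_{c\le D}\kappa_c\,\phi_c\otimes\phi_c$, with $\kappa_c\neq0$ and $\phi_c$ orthonormal. By balance, the bounded vectors $\xi_i^\mu=(\phi_c(r_i^\mu))_{c\le D}$ are centred, with identity covariance. Put
\[
y^\mu=\frac1{\sqrt N}\sum_i\xi_i^\mu\sigma_i,\qquad Q(y)=\frac12\sum_c\kappa_cy_c^2=Q_+(y)-Q_-(y),
\]
where $Q_\pm\ge0$ collect the positive and the negative modes. By the law of large numbers for the diagonal terms,
\begin{equation}\label{quad}
-\beta H_N=\sum_\mu Q(y^\mu)+N\Big(\beta U(m)-\frac{\alpha\rho}2\sum_c\kappa_c\Big)
\end{equation}
up to an error whose maximum over $s$ has expectation $o(N)$. Here $m$ and $\rho$ are those of $s$. We work with the right-hand side. If $\Xi$ is the $KD\times N$ matrix of the $\xi_i^\mu$, then
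\begin{equation}\label{op}
\sum_\mu|y^\mu|^2\le\|\Xi\|_{\rm op}^2,\qquad\mathbb P\big(\|\Xi\|_{\rm op}\ge C(\sqrt N+x)\big)\le Ce^{-x^2}.
\end{equation}
This is the standard bound for independent sub-Gaussian entries, applied to each mode. It also holds for the Gaussian and interpolated matrices used below.

Fix a smooth concave nondecreasing function $\vartheta$, equal to $x$ on $[0,1]$ and constant on $[2,\infty)$. Let $\vartheta_L(x)=L\vartheta(x/L)$ and $\vartheta_\infty(x)=x$. Then $\vartheta_L$ increases with $L$, and $0\le x-\vartheta_L(x)\le x^2/L$.

\begin{definition}[Truncated networks]
For $L,L'\in[1,\infty]$ let $f_{L,L'}=\vartheta_L(Q_+)-\vartheta_{L'}(Q_-)$. We denote by $A_N(n,L,L')$ the expected free energy of \eqref{quad} when $Q$ is replaced by $f_{L,L'}$ for all $\mu>n$. We write $A_N^G(n,L,L')$ if, in addition, the $\xi_i^\mu$ with $\mu>n$ are replaced by standard Gaussian vectors. Without truncation we write $A_N$.
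\end{definition}

For any probability measure $\omega_0$ and functions $0\le g\le2L$ and $Y\ge0$, we have
\begin{equation}\label{neg}
0\le\ln\omega_0\big(e^{g-\vartheta_{L'}(Y)}\big)-\ln\omega_0\big(e^{g-Y}\big)\le e^{2L}\,\omega_0(Y^2)/L'.
\end{equation}
Indeed, by Jensen's inequality the difference is at most the mean of $Y^2/L'$ under the tilt $e^{g-\vartheta_{L'}(Y)}$. Removing $g$ costs a factor $e^{2L}$, and the remaining tilt decreases in $Y$, so it lowers that mean.

\begin{lemma}\label{limV}
Let $V_L^+=V_{\vartheta_L(Q_+)}$ and $V^-_{L'}=V_{-\vartheta_{L'}(Q_-)}$, so that $V_{f_{L,L'}}=V_L^++V_{L'}^-$. Let
\[
V^\pm=\frac12\sum_{\pm\kappa_c>0}\int_0^\rho\frac{\kappa_c\,dx}{(1-\kappa_c\chi_q(x))_+},\qquad\text{so that}\quad V^++V^-=\V_\rho+\frac\rho2\sum_c\kappa_c .
\]
Then $V_L^+\uparrow V^+$ on every path as $L\to\infty$, and $0\le V^-_{L'}-V^-\le C/L'$.
\end{lemma}

\begin{proof}
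A Gaussian step with variance $v$ and exponent $\zeta$ maps $gy^2/2$ to
\[
\frac{gy^2}{2(1-\zeta gv)}-\frac1{2\zeta}\ln(1-\zeta gv)
\]
if $\zeta gv<1$, and to $+\infty$ otherwise. Start from $\kappa y^2/2$ and a step path $q$. At variance $x$ the coefficient is $g(x)=\kappa/(1-\kappa\chi_q(x))$, and the constants add up to $\frac12\int_0^\rho g$. If $\kappa\chi_q(0)\ge1$ the recursion diverges, and so does the integral defining $V^+$, because $\chi_q$ is $1$-Lipschitz. For step paths the claims now follow from monotone convergence and from \eqref{neg} with $g=0$.

The second claim extends to all paths by continuity. For the first, squeeze $q$ between step paths converging to it, and use that $V_L^+$ decreases in $q$, by \eqref{tail}. Along both sequences $V^+$ tends to $V^+(q)$: this is clear if $\max_c\kappa_c\chi_q(0)<1$, and otherwise the limit is $+\infty$ by Fatou's lemma.
\end{proof}

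\begin{proof}[Proof of Theorem \ref{main} for finite $\M$]
\emph{Step 1: the truncated Gaussian network.} Fix finite $n,L,L'$ and condition on the first $n$ maps. They divide the neurons into classes indexed by $\M^n$, whose relative sizes converge almost surely. There are polynomially many slices, and on each one the terms $\mu\le n$ and the last term of \eqref{quad} are constant. Bounded differences in the $G^\mu$ show that the logarithm of each restricted partition function is sub-Gaussian with variance proxy $CN$. We may thus replace the sum over slices by the maximum of their expected free energies. Proposition \ref{gauss}, applied along every convergent sequence of slices, gives
\begin{equation}\label{trunc}
\lim_NA_N^G(n,L,L')=\sup_{a:\M^n\to[0,1]}\Big\{\mathcal E(a)-\frac{\alpha\rho}2\sum_c\kappa_c+I_{f_{L,L'}}(a)\Big\}.
\end{equation}
The offset $\theta$ drops out of the quadratic term by balance.

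\emph{Step 2: Gaussian replacement.} Let $\ell=\max(L,L')\le N$. We claim that
\begin{equation}\label{univ}
|A_N(n,L,L')-A_N^G(n,L,L')|\le C\sqrt{\ell/N},
\end{equation}
with $C$ independent of $n,L,L'$. The function $f=f_{L,L'}$ satisfies $|\nabla f(y)|\le C\min(|y|,\sqrt\ell)$, and its second and third derivatives are bounded by $C$. So the third derivatives of $\ln Z$ in $\xi_i^\mu$ are at most $CN^{-3/2}\sqrt\ell\,\omega(1+|y^\mu|^2)$. A bounded change of $\xi_i^\mu$ alters this bound only by a constant factor, since $\ell\le N$.

Interpolate along $\sqrt u\,\xi_i^\mu+\sqrt{1-u}\,g_i^\mu$, with $g_i^\mu$ Gaussian, as in \cite{CH}. The first two moments agree. By Taylor's formula in $\xi_i^\mu$ and Gaussian integration by parts in $g_i^\mu$,
\[
\Big|\frac d{du}\E\ln Z\Big|\le CN^{-3/2}\sqrt\ell\sum_{i,\mu}\avg{1+|y^\mu|^2}_u\le C\sqrt{\ell N},
\]
where we used \eqref{op}. This proves \eqref{univ}.

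\emph{Step 3: lower bound.} Apply \eqref{neg} to one map at a time, $\omega_0$ being the Gibbs measure without that map. Since $\E\,Q_-(y^\mu)^2\le C$ for each fixed $s$,
\[
A_N\ge A_N(n,L,\infty)\ge A_N(n,L,L')-Ce^{2L}/L'.
\]
Let $N\to\infty$, using \eqref{trunc} and \eqref{univ}, and then let $L'\to\infty$. For every profile we get
\[
\liminf A_N\ge\mathcal E(a)-\frac{\alpha\rho}2\sum_c\kappa_c+\min_{\rho_0\le q\le\rho}\{\alpha V_L^++\alpha V^-+\Se_a\}.
\]
For an increasing family of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. By Lemma \ref{limV}, the right-hand side therefore tends to $\F(a)$ as $L\to\infty$.

\emph{Step 4: only finitely many maps are retrieved.} Fix $\delta\in(0,1)$ and $L'<\infty$. By \eqref{op}, outside an event of probability $Ce^{-N}$ we have $\sum_\mu Q_+(y^\mu)\le C_0N$ for all $s$. Then, for each $s$, at most $n=\lceil C_0/\delta\rceil$ maps have $Q_+(y^\mu)>\delta N$. Hence $Z\le\sum_{|I|=n}Z_I$, where $Z_I$ keeps $Q$ for $\mu\in I$ and uses $f_{\delta N,L'}$ for the other maps. The exceptional event is negligible, as all the logarithms are $O(N^2)$.

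Resampling one $r_i^\mu$ changes the Hamiltonian by at most $C(1+|y^\mu|)/\sqrt N$, which is bounded. So it changes $\ln Z_I$ by at most $C\omega(1+|y^\mu|)/\sqrt N$. The sum of the squares of these bounds is at most $W=C(N+\|\Xi\|_{\rm op}^2)$. The Efron-Stein inequality for higher moments \cite[Theorem 2]{BBLM} gives, for $p\ge2$,
\[
\|\ln Z_I-\E\ln Z_I\|_p\le C\sqrt p\,\|W^{1/2}\|_p\le C_p\sqrt N .
\]
The same bound holds for $\ln Z$, so convergence of $A_N$ implies convergence in $L^1$. Taking $p=4n$, the largest deviation among the at most $K^n$ sets $I$ has expectation $O(N^{3/4})$. Therefore $A_N\le A_N(n,\delta N,L')+o(1)$.

\emph{Step 5: upper bound.} By \eqref{univ} and monotonicity in $L$,
\[
A_N\le A_N^G(n,\infty,L')+C\sqrt\delta+o(1).
\]
In this Gaussian network, a positive mode $c$ of the maps $\mu>n$ enters only through the norm of the vector $(y_c^\mu)_{\mu>n}$. The law of that vector under $\avg\cdot$ is thus rotation invariant, and by \eqref{op}
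\[
\avg{(y_c^\mu)^4}\le\frac3{(K-n)^2}\Big\langle\Big(\sum_{\mu'>n}(y_c^{\mu'})^2\Big)^2\Big\rangle\le C .
\]
Jensen's inequality gives $A_N^G(n,\infty,L')\le A_N^G(n,L,L')+C/L$. By \eqref{trunc} and Lemma \ref{limV},
\[
\limsup A_N\le\sup_{n,a}\F(a)+C\big(\sqrt\delta+1/L+1/L'\big).
\]
We conclude by letting $L,L'\to\infty$ and $\delta\to0$.
\end{proof}

\section{From finite environments to arbitrary kernels}\label{general}

The eigenvalues of $\K$ need not be summable, so the high modes cannot be removed one at a time. The following estimate removes them together.

\begin{proposition}\label{lip}
For every balanced kernel, with $C$ depending only on a bound on $K/N$,
\[
\E\max_s\Big|\frac1N\sum_{\mu\le K}\sum_{i<j}\K(r_i^\mu,r_j^\mu)\sigma_i\sigma_j\Big|\le CN\|\K\|_4 .
\]
\end{proposition}

\begin{proof}
The sum over $i<j$ is twice the average, over all subsets $I$ of neurons, of the sum over $i\in I$, $j\notin I$. Fix $I$ and let $W^\mu=(\K(r_i^\mu,r_j^\mu)/N)_{i\in I,j\notin I}$. Given the centres outside $I$, the terms indexed by $(i,\mu)$ are independent and, by balance, centred. The same holds with the roles reversed. Symmetrizing twice, it suffices to bound
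\[
\E\max_s\Big|\sum_\mu\sum_{i\in I,j\notin I}\varepsilon_i^\mu\varepsilon_j^\mu W^\mu_{ij}\sigma_i\sigma_j\Big|,
\]
where the $\varepsilon_i^\mu$ are independent random signs. For a matrix $B$ with $|u|\,\|B\|_{HS}\le1/2$, comparing signs with Gaussians gives
\[
\E e^{u\,\varepsilon\cdot B\varepsilon'}\le\det(1-u^2BB^T)^{-1/2}\le e^{1/4}.
\]
Let $w=\max_\mu\|W^\mu\|_{HS}$ and $u=1/2w$. Conditionally on the centres, the expected maximum is at most $2w((N+1)\ln2+K/4)$.

At most $N^3$ pairs of entries of $W^\mu$ share an index, so $\Var\|W^\mu\|_{HS}^2\le\|\K\|_4^4/N$. Hence $\E w^2\le\|\K\|_2^2+\sqrt{K/N}\,\|\K\|_4^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take increasing finite partitions generating the $\sigma$-field of $\M$, and let $\K_j$ be the conditional expectation of $\K$ on the $j$-th product partition. It is balanced, and $\K_j\to\K$ in $L^4$. By Sec.~\ref{finite}, its free energy converges in $L^1$ to $A_j=\sup\F_j(a)$, the supremum being over profiles that are constant on the cells. By Proposition \ref{lip} applied to $\K-\K_j$, the sequence $A_j$ has a finite limit, and $N^{-1}\ln Z_N$ converges to it in $L^1$.

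The operator $\K_j$ is a compression of $\K$. By the min-max principle, its ordered positive and negative eigenvalues are bounded in absolute value by those of $\K$, and they converge to them. The integrand of $\V$ increases with $|\kappa|$ on each half-line, and $\mathcal E_j=\mathcal E$ on profiles that are constant on the cells. Hence $A_j\le\sup\F$.

Conversely, let $a$ be any profile and $a^j$ its conditional expectations, so that $a^j\to a$ in $L^2$. Then $\mathcal E_j(a^j)$, $\rho(a^j)$, $\rho_0(a^j)$ and $\E\psi(h,a^j)$ converge to their values at $a$. Along a subsequence, the minimizers in $\F_j(a^j)$ converge to a path with values in $[\rho_0,\rho]$. Fatou's lemma for $\V$, and the definition of $\Se$ as a supremum, give $\lim A_j\ge\F(a)$.
\end{proof}

\section{Conclusions}\label{concl}

Formula \eqref{formula} gives the equilibrium free energy of the binary Battaglia-Treves network at every positive load. The retrieved maps feel the full shape of the kernel, through $\mathcal E$. The other maps act only through its spectrum, and a single expression $\V$ covers modes of both signs.

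Some questions remain open. For the Hopfield model one retrieved pattern always suffices \cite{Hop}; for place cells we have shown this only in the region of Theorem \ref{rs}(i). We have not located the exact boundary of the replica-symmetric region. Finally, the critical load computed numerically in \cite{CTAB} concerns metastable states, which an equilibrium formula does not determine.

\appendix

\section{Proofs of the cascade lemmas}\label{appA}

\begin{proof}[Proof of Lemma \ref{slice}]
By symmetry, $\avg{s_i}$ is the activity of the class of $i$. Jensen's inequality then gives $\rho_0(T)\le q^{T,h}\le\rho(T)$.

\emph{Concavity.} By continuity we may assume that all $t_j>0$. Move $h$ in a direction $\dot h$, with $\dot h_0=0$, and put $\Theta_{ab}=\dot h_{\gamma^a\wedge\gamma^b}\,\tau^a\cdot\tau^b$. By \eqref{ibp},
\[
M\psi_T''=-\tfrac12\avg{\Theta_{12}^2-4\Theta_{12}\Theta_{13}+3\Theta_{12}\Theta_{34}}.
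\]
For two replicas define
\[
Y=\sum_j\frac{\dot h_j-\dot h_{j-1}}{t_j}\big(z_{\gamma^1|j}\cdot\tau^1-z_{\gamma^2|j}\cdot\tau^2\big),
\]
and let $\|Y\|^2$ be its variance under the Gaussian law of the marks. Its covariance with the Hamiltonian of replica $b$ is $w_b=\Theta_{1b}-\Theta_{2b}$, and $w_1+w_2=0$. Shifting the Hamiltonian by $\varepsilon w$ therefore multiplies the Gibbs weight of the pair by $\omega(e^{\varepsilon w})^{-2}$. Two integrations by parts give
\[
\avg{Y^2-\|Y\|^2}=\avg{6w_3w_4-2w_3^2}=8M\psi_T''.
\]
Now condition on $\tau^1,\tau^2$ and on the level $l$. By (C2), the marks on the two branches have a density, with respect to the Gaussian law, proportional to
\[
\exp\Big(X_k^1\cdot\tau^1+X_k^2\cdot\tau^2-\frac1k\sum_{j\le l}\Phi_j(X_j)-\frac lk\Phi_l(X_l)-\frac1k\sum_{j>l}\big(\Phi_j(X_j^1)+\Phi_j(X_j^2)\big)\Big).
\]
This is log-concave by \eqref{hess}. By the Brascamp-Lieb inequality \cite{BL}, a log-concave tilt of a Gaussian law does not increase the variance of a linear function. So the conditional variance of $Y$ is at most $\|Y\|^2$.

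In each class, match the sites active only in $\tau^1$ with those active only in $\tau^2$. This defines an involution of the sites that preserves $T$ and exchanges $\tau^1$ and $\tau^2$. Applying it to all marks, and exchanging the two branches, preserves the density and changes $Y$ into $-Y$. So the conditional mean of $Y$ vanishes, and $\psi_T''\le0$. Identity \eqref{dual} is the tangent inequality at $h$, written on a common subdivision.

\emph{Convergence.} By (C3) and the continuity of $\psi(h,\cdot)$, it suffices to treat one class, with $j$ active neurons, and to show that $\psi_T(h)-\psi(h,j/M)\to0$ uniformly in $j$. For $j\in\{0,M\}$ the two are equal, as one sees by sending $b\to\mp\infty$.

Otherwise choose $b$ with $\partial_b\Psi(h,b)=j/M$. Consider $M$ unconstrained neurons with Hamiltonian $b\sum_is_i+X_h\cdot\sigma$, compensated. The variable $Y'=\ln\omega(\mathbf 1_T)\le0$ has mean $M(\psi_T(h)-\psi(h,j/M))$. By (C3), the $s_i$ are independent Bernoulli variables of mean $j/M$ under $\avg\cdot$. So $\E e^{Y'}\ge1/(M+1)$, and $Y'\ge-\ln(2M+2)$ with probability at least $1/(2M+2)$.

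By (C1), $Y'$ is the sum of a $2t_1\sqrt M$-Lipschitz function of the root mark and a centred variable of bounded variance. Hence $\mathbb P(|Y'-\E Y'|\ge M^{3/4})\le CM^{-3/2}$. For large $M$ the two estimates force $\E Y'\ge-M^{3/4}-\ln(2M+2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lock}]
Let $E_j=z_{\gamma|j}\cdot\sigma/N$. The random free energy differs from $P_K(t)$ by $O(N^{-1/2})$ in $L^1$. This follows from (C1), Gaussian concentration in the root mark, and bounded differences in the $G^\mu$. By Jensen's inequality,
\[
\omega(|E_j-\avg{E_j}|)\le\frac1{N\delta}\ln\sum_\pm\omega\big(e^{\pm N\delta(E_j-\avg{E_j})}\big).
\]
The two numbers $P_K(t\pm\delta\mathbf e_j)-P_K(t)\mp\delta\avg{E_j}$ are nonnegative, and their sum is at most $\delta\mathcal D$. Taking expectations,
\[
\epsilon:=\max_j\,t_j^{-1}\avg{|E_j-\avg{E_j}|}\le C'(\mathcal D+N^{-1/4}).
\]

We turn this into identities of Ghirlanda-Guerra type \cite{GG}. Under the law \eqref{dens} put
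\[
\zeta_l=\sigma\cdot\mathbf m_l/N\in[-1,1],\qquad B_l=N^{-2}\,\E[\sigma\cdot\nabla^2\Phi_l(X_l)\sigma],
\]
and note that $\E\zeta_l=q_l$. Since $|\sigma|^2$ is constant, integration by parts in $z_j$ gives
\[
t_j^{-1}\Cov(E_j,\zeta_l)=\mathbf 1_{j\le l}\,B_l-\frac1k\sum_{i\ge j}\Cov(\zeta_i,\zeta_l).
\]
So the right-hand side is at most $\epsilon$ in absolute value, and this is trivially true for $j=k+1$ as well. Subtracting consecutive values of $j$, we find
\[
|\Cov(\zeta_{l+1},\zeta_l)|\le2k\epsilon\quad(l<k),\qquad kB_l\le\Var\zeta_l+2k\epsilon\quad(l\le k).
\]
The first bound and the martingale property of $\mathbf m_l$ give, for $l<k$,
\[
\Var\zeta_l\le\E(\zeta_{l+1}-\zeta_l)^2+4k\epsilon\le q_{l+1}-q_l+4k\epsilon .
\]
At level $l$ we have the orthogonal decomposition $R_{12}-q_l=(\zeta_l-q_l)+\sigma^1\cdot(\sigma^2-\mathbf m_l)/N$. By \eqref{hess}, its second moment is at most $\Var\zeta_l+kB_l\le2\Var\zeta_l+2k\epsilon$. Averaging over $l$, with $\Var\zeta_k\le1$, gives the bound $4/k+10k\epsilon$.
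\end{proof}

\begin{proof}[Proof of Lemma \ref{cav}]
For one map in (i), and for the maps $\mu=1,2$ in (ii), replace $y^\mu$ by
\[
\sqrt u\,y^\mu+\sqrt{1-u}\,\big(X_q^\mu(\gamma)+\sqrt{\rho-q_k}\,z'^\mu\big).
\]
The $X^\mu_q$ are fresh cascade fields, and the $z'^\mu$ are integrated in the Gibbs measure. Let $g^\mu=\nabla f(y_1^\mu)\cdot\nabla f(y_2^\mu)-p^q_\wedge$.

Differentiate $\E\ln Z$, or $\avg{g^1g^2}$, in $u$ and integrate by parts. The terms in which both derivatives act on the same replica cancel, because the total variance equals $\rho$ for all $u$. A bounded number of terms remain. Each is the average of a bounded function times $R_{ab}-q_{\gamma^a\wedge\gamma^b}$, with $a\ne b$. As $f$ is bounded, the Gibbs weights of configurations and leaves stay within a constant factor of the original ones. Both derivatives are therefore $O(\Delta)$.

At $u=0$ we apply (C3). The modified map contributes exactly $V_f(\rho,q)$, which proves (i). Given the level, $g^1$ and $g^2$ are independent and centred, so $\avg{g^1g^2}_0=0$. By exchangeability, the quantity in (ii) equals $\avg{g^1g^2}_1+O(1/K)$.
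\end{proof}

\section{The replica-symmetric regime}\label{appB}

\begin{proof}[Proof of Proposition \ref{crit}]
For a path, a bar denotes its mean and $\Var$ its variance on $[0,1)$. We first show that, for $a\in[0,1]$,
\begin{equation}\label{B1}
\psi(\bar h,a)-\tfrac1{64}\Var h\le\psi(h,a)\le\psi(\bar h,a).
\end{equation}
The overlap path of a constant field is constant. So the upper bound holds for $\psi_T$ by the tangent inequality at $\bar h$, and it passes to the limit by Lemma \ref{slice}.

For the lower bound, note that for one neuron $0\le\Phi''\le1/4$ by \eqref{hess}, also at intermediate variances. By It\^o's formula, $\Phi''$ is the diffusion coefficient of the martingale $\Phi'$, so $q_{l+1}-q_l\le(h_{l+1}-h_l)/16$. Along $\bar h+u(h-\bar h)$, the derivative of $\Psi(\cdot,b)$ is $-\frac12\int(h-\bar h)q\ge-\frac u{32}\Var h$. Integrating and minimizing over $b$ proves \eqref{B1}.

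For constant $h$ we have $-2\partial_h\psi(h,a)=\E(\nu-\theta)^2$, where $\nu=\varsigma(b'+\sqrt hz)$ and $b'\in[-\infty,\infty]$ is fixed by $\E\nu=a$. By the Gaussian Poincar\'e inequality,
\begin{equation}\label{B2}
(a-\theta)^2\le-2\partial_h\psi(h,a)\le(a-\theta)^2+h/16 .
\end{equation}
Now let $a$ be a profile and $\rho_0\le q\le\rho$. By \eqref{B1} and \eqref{B2}, the supremum defining $\Se_a(\bar q)$ may be restricted to constants $\bar h\ge16(\bar q-\rho_0)$. For these, $h=\bar h+16(q-\bar q)$ is a path. Using its step averages as trial fields, \eqref{B1} gives
\[
\Se_a(q)\ge\Se_a(\bar q)+4\Var q .
\]
On the other hand $\chi_q\le\chi_{\bar q}\le\chi_0$ and $\int_0^\rho(\chi_{\bar q}-\chi_q)=\frac12\Var q$. By hypothesis, the derivative of $\chi\mapsto\alpha\sum_\kappa\kappa^2\chi/(1-\kappa\chi)$ is at most $16$ on $[0,\chi_0]$. So $\alpha\V_\rho(q)\ge\alpha\V_\rho(\bar q)-4\Var q$, and $\bar q$ does at least as well as $q$.
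\end{proof}

\begin{proof}[Proof of Theorem \ref{rs}]
\emph{The replica-symmetric functional.} The only nonzero eigenvalue is $\kappa=\beta/d$, with multiplicity $d$, and $\rho=m$. Put $x_\mu=\E\,\eta^\mu a$ and $|x|^2=\sum_\mu|x_\mu|^2$. For a constant path $q=m-\chi$ with $\kappa\chi<1$,
\[
\alpha\V_m(q)+\frac{\alpha\beta m}2=w(m,\chi):=\frac{\alpha d}2\Big[\frac{\kappa(m-\chi)}{1-\kappa\chi}-\ln(1-\kappa\chi)\Big].
\]
By \eqref{B1} and \eqref{B2}, $\Se_a$ takes the same value on all constants in $[0,\rho_0]$, while $\V_m$ decreases. So we may allow all constants in $[0,m]$. Let $\mathsf s$ be the binary entropy. By \eqref{B1} and Legendre duality,
\begin{equation}\label{frs}
\F^{RS}(a)=\frac\beta2\big[(1-\lambda)m^2+|x|^2\big]+\min_{\substack{0\le\chi\le m\\ \kappa\chi<1}}\ \sup_{h\ge0}\Big\{w(m,\chi)-\frac{h\chi}2+\max_\nu\E\big[\sqrt h\,z\nu+\mathsf s(\nu)\big]\Big\},
\end{equation}
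where $\nu=\nu(\eta^1,\dots,\eta^n,z)\in[0,1]$ is subject to $\E_z\nu=a$. If $\chi=m$, the supremum is attained at $h=0$. In general, with $y=\E z\nu$, optimizing in $h$ and using Bessel's inequality give
\begin{equation}\label{ybound}
\sqrt h\,y-h\chi/2\le y^2/2\chi,\qquad d|x|^2+y^2\le m .
\end{equation}

Fix $m_0>1/\kappa$ and suppose that $m\ge m_0$. The expression in braces is concave in $h$ by Lemma \ref{slice}. It is strictly convex in $\chi\in[0,1/\kappa)$, since $\partial_\chi^2w$ has the sign of $2\kappa m-\kappa\chi-1$, and it diverges at $1/\kappa$. By the minimax theorem, $\F^{RS}(a)$ is the supremum over $\nu$ and $h$ of
\[
\mathcal R(\nu,h)=\frac\beta2\big[(1-\lambda)m^2+|x|^2\big]+\E\big[\sqrt h\,z\nu+\mathsf s(\nu)\big]+\min_\chi\Big\{w(m,\chi)-\frac{h\chi}2\Big\}.
\]
The last term is $C^1$ in $(m,h)$ and is at most $C-h/4\kappa$. For fixed $n$, weak compactness and upper semicontinuity show that $\mathcal R$ attains its maximum over all $(\nu,h)$ with $m\ge m_0$.

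At a maximizer with $m>m_0$, variation of $\nu$ gives, with $\mathsf C=\kappa\chi$,
\begin{equation}\label{stat}
\nu=\varsigma\Big(b+\beta\sum_\mu x_\mu\cdot\eta^\mu+\sqrt h\,z\Big),\qquad b=\beta(1-\lambda)m+\frac{\alpha\beta}{2(1-\mathsf C)}.
\end{equation}
We have $h>0$: the last term of $\mathcal R$ is constant for small $h$, while the maximum over $\nu$ in \eqref{frs} increases strictly when $0<a<1$. Variation of $h$ gives $\chi=\E\nu(1-\nu)>0$, and then variation of $\chi$ is allowed. Thus
\begin{equation}\label{stat2}
q=m-\chi=\E\nu^2,\qquad h=\frac{\alpha\beta^2q}{d(1-\mathsf C)^2}.
\end{equation}
If only $x_1$ is nonzero, these are the equations in (i). Substituting $\mathsf s(\varsigma(t))+t\varsigma(t)=\ln(1+e^t)$ then turns $\mathcal R$ into the right-hand side of \eqref{ctab}.

\medskip\noindent\emph{Part (i).} Let $\eta_1$ be a coordinate of $\eta$, and $g(v)=\E\ln2\cosh(\beta\sqrt v\,\eta_1/2)-\beta v/2$. This function is strictly concave, tends to $-\infty$, and has $g'(0)=\beta^2/8d-\beta/2>0$. So it has a unique maximizer $v_0>0$.

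Integration by parts on the sphere turns $g'(v_0)=0$ into $\frac\beta{d-1}\E[(1-\eta_1^2)\varsigma'(\beta\sqrt{v_0}\eta_1)]=1$. Both factors decrease strictly in $|\eta_1|$, so they are positively correlated, and
\begin{equation}\label{stab}
\kappa\,\E\,\varsigma'(\beta\sqrt{v_0}\,\eta_1)<1 .
\end{equation}
Let $(\alpha,\lambda)\to(0,1)$. Taking $h=0$ shows that the one-map profile $a^0=\varsigma(\beta\sqrt{v_0}\eta_1)$ has $\F^{RS}(a^0)\ge g(v_0)-o(1)$. Consider any profiles $a$ with $\F^{RS}(a)\ge\F^{RS}(a^0)$, where $n$ may vary. Choose $\chi=\min(m,(1-\sqrt\alpha)/\kappa)$ in \eqref{frs}, so that $w=O(\sqrt\alpha)$. By \eqref{ybound} there is a $\nu$ with $\E_z\nu=a$ and
\[
\F^{RS}(a)\le\beta v/2+\E\,\mathsf s(\nu)+o(1),\qquad v=|x|^2+y^2/d .
\]
Let $W=\beta\sum_\mu x_\mu\cdot\eta^\mu+\kappa yz$, so that $\E W\nu=\beta v$. It has the law of a coordinate of $\beta B$, where $B=\sum_\mu|x_\mu|\eta^\mu+(y/d)\mathbf z$ and $\mathbf z$ is standard Gaussian in $\R^d$. The vector $B$ is rotation invariant, with $\E|B|^2=v$. By Pinsker's inequality, $\mathsf s(\nu)+W\nu\le\ln(1+e^W)-2(\nu-\varsigma(W))^2$. Therefore
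\[
g(v_0)-o(1)\le\E\,g(|B|^2)-2\,\E(\nu-\varsigma(W))^2 .
\]
Hence $\nu-\varsigma(W)\to0$ in $L^2$, and $|B|^2\to v_0$ in probability. The latter convergence also holds in $L^2$, since $B$ is uniformly sub-Gaussian. But $\Var|B|^2=\frac2d(v^2-\sum_\mu|x_\mu|^4)$. After relabelling the maps, it follows that
\[
|x_1|^2\to v_0,\qquad y^2+\sum_{\mu\ge2}|x_\mu|^2\to0,\qquad\|a-\varsigma(\beta x_1\cdot\eta^1)\|_2\to0 .
\]
In particular $m\to1/2$, and by \eqref{stab} the quantity $\kappa\,\E a(1-a)$ has a limit less than $1$.

So, for $(\alpha,\lambda)$ near $(0,1)$ and uniformly in $n$, the value $A_n^{RS}$ is attained at a maximizer of $\mathcal R$ with $m>m_0=1/4$. Proposition \ref{crit} applies to its profile, so $A_n^{RS}$ is also the supremum of $\F$ on $\M^n$. For $\mu\ge2$, expanding \eqref{stat} in $x_\mu$ gives $x_\mu=\mathsf Cx_\mu+O(|x_\mu|^2)$. Here $\mathsf C\le\kappa\,\E a(1-a)$ stays away from $1$ and $x_\mu$ is small, so $x_\mu=0$. Thus $A=A_1^{RS}$, which is \eqref{ctab}.

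\medskip\noindent\emph{Part (ii).} Constants now depend only on $\alpha,\lambda,d$. A small constant profile has $\F^{RS}\ge\beta U(m)\ge c\beta$. The choice $\chi=\min(m,1/2\kappa)$ in \eqref{frs}, together with \eqref{ybound}, gives $\F^{RS}(a)\le C\beta m+\ln2$. So there is $m_0>0$ such that, for large $\beta$ and every $n$, the value $A_n^{RS}$ is the maximum of $\mathcal R$ on $\{m\ge m_0\}$, and all maximizers have $m>m_0$.

At a maximizer $q\ge m_0^2$, so by \eqref{stat2} $\sqrt h$ is of order $\beta/(1-\mathsf C)$. The rest of the field in \eqref{stat} has second moment at most $Ch$. Integrating over $z$ first, we get $\E\,\mathsf s(\nu)\le C/\beta$ and $\chi\ge c/\sqrt h$. The latter reads $\mathsf C\ge c(1-\mathsf C)$, so $\mathsf C$ is bounded away from $0$.

With $T=1/\beta$ and $\hat h=T^2h$,
\begin{align*}
T\mathcal R={}&\frac{(1-\lambda)m^2+|x|^2}2+\sqrt{\hat h}\,y+T\,\E\,\mathsf s(\nu)\\
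&+\min_{0\le\mathsf C<1}\Big\{\frac{\alpha m}{2(1-\mathsf C)}-\frac{d\hat h\mathsf C}2-\frac{\alpha dT}2\Big[\frac{\mathsf C}{1-\mathsf C}+\ln(1-\mathsf C)\Big]\Big\}.
\end{align*}
The square bracket is at least $\mathsf C^2/2$. Hence there is $c>0$ such that $\partial_T(T\mathcal R)\le-2c$ at every maximizer, for small $T$. Maximize $T\mathcal R+cT$ jointly over $\nu$, $\hat h$ and $T\in[1/\beta,2/\beta]$. The derivative in $T$ is negative at the maximum, which must therefore have $T=1/\beta$. This gives $A_n^{RS}(\beta)\ge2A_n^{RS}(\beta/2)+c$.

Finally $Z_N(\beta)\le Z_N(\beta/2)^2$, so by Theorem \ref{main}
\[
A(\beta)\le2A(\beta/2)\le2\sup_nA_n^{RS}(\beta/2)\le\sup_nA_n^{RS}(\beta)-c .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{OD} J.~O'Keefe, J.~Dostrovsky, The hippocampus as a spatial map, \emph{Brain Res.} 34 (1971), 171--175.
\bibitem{BT} F.~P.~Battaglia, A.~Treves, Attractor neural networks storing multiple space representations: a model for hippocampal place fields, \emph{Phys. Rev. E} 58 (1998), 7738.
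\bibitem{MR} R.~Monasson, S.~Rosay, Crosstalk and transitions between multiple spatial maps in an attractor neural network model of the hippocampus: phase diagram, \emph{Phys. Rev. E} 87 (2013), 062813.
\bibitem{HFN} \emph{Hebbian Field Networks: a Theoretical Framework for Geometric Attractors}, arXiv:2612.12022.
\bibitem{CTAB} M.~S.~Centonze, A.~Treves, E.~Agliari, A.~Barra, Guerra interpolation for place cells, arXiv:2408.13856.
\bibitem{Hop} A.~Ali, J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, J.-C.~Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.
\bibitem{BD} A.~Barra, F.~Durante, Existence of the thermodynamic limit for the Hopfield model, arXiv:2610.41938.
\bibitem{CCM} F.~Camilli, P.~Contucci, E.~Mingione, The solution of the Hopfield model with Gaussian patterns, arXiv:2610.32618.
\bibitem{Orth} OpenAI, All-temperature pressure for orthogonally invariant Ising spin glasses, preprint (2026), github.com/openai/math.
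\bibitem{Perc} OpenAI, The free energy of the Ising random perceptron, preprint (2026), github.com/openai/math.
\bibitem{CM} H.-B.~Chen, J.-C.~Mourrat, On Hamilton-Jacobi equations and perceptron models, arXiv:2611.20870.
\bibitem{CCGM} F.~Camilli, P.~Contucci, F.~Gerace, E.~Mingione, Free energy of single-layer neural networks: general bounds beyond convexity and an exact Gaussian-mixture formula, arXiv:2612.04281.
\bibitem{Mou} J.-C.~Mourrat, Nonconvex interactions in mean-field spin glass models, \emph{Probab. Math. Phys.} 2 (2021), 281--339.
\bibitem{ASS} M.~Aizenman, R.~Sims, S.~L.~Starr, Extended variational principle for the Sherrington-Kirkpatrick spin-glass model, \emph{Phys. Rev. B} 68 (2003), 214403.
\bibitem{CIM} H.-B.~Chen, V.~Issa, J.-C.~Mourrat, Free energy of non-convex multi-species spin glasses with centered Ising spins, arXiv:2606.16636.
\bibitem{BM} J.~Boursier, J.-C.~Mourrat, Free energy of non-convex multi-species Ising spin glasses with external fields, arXiv:2610.18350.
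\bibitem{Vec} J.~Boursier, H.-B.~Chen, F.-H.~Ho, V.~Issa, J.-C.~Mourrat, Free energy of non-convex vector spin glasses, arXiv:2610.18744.
\bibitem{AL} P.~M.~Aronow, P.~Lopatto, Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model, arXiv:2609.09103.
\bibitem{Pan} D.~Panchenko, \emph{The Sherrington-Kirkpatrick Model}, Springer, 2013.
\bibitem{Tal} M.~Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~II, Springer, 2011.
\bibitem{PT} D.~Panchenko, M.~Talagrand, Guerra's interpolation using Derrida-Ruelle cascades, arXiv:0708.3641.
\bibitem{CH} P.~Carmona, Y.~Hu, Universality in Sherrington-Kirkpatrick's spin glass model, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006), 215--222.
\bibitem{BBLM} S.~Boucheron, O.~Bousquet, G.~Lugosi, P.~Massart, Moment inequalities for functions of independent random variables, \emph{Ann. Probab.} 33 (2005), 514--560.
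\bibitem{BL} H.~J.~Brascamp, E.~H.~Lieb, On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{GG} S.~Ghirlanda, F.~Guerra, General properties of overlap probability distributions in disordered spin systems, \emph{J. Phys. A} 31 (1998), 9149--9155.
\end{thebibliography}

\end{document}
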